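# Tight Time Bounds for Approximate Equivalence of Markov Decision Processes under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar and Mansour decide in polynomial time whether two tabular MDPs are equivalent. We ask how far this extends to $\epsilon$-equivalence. Given two MDPs with $n$ states in total, a test with ratio $\beta$ separates $\epsilon$-equivalent pairs from pairs that are not $\beta\epsilon$-equivalent. Let $m=n/\beta$. For the $L_1$ norm we give a test that runs in time $2^{O(m\log m\log\log m)}$, up to a polynomial factor. Under the Gap Exponential Time Hypothesis (Gap-ETH), with polynomially many actions, we show that this exponent is optimal for $\beta\ge n^{\Omega(1)}$. Under the same assumptions, the best ratio in polynomial time is of order $n\log\log n\cdot\log\log\log\log n/\log n$. For finite horizon MDPs it is of order $n^{2-1/q}\log\log n/\log n$ in the $L_q$ norm, and thus nearly quadratic in $L_\infty$.

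## 1 Introduction

In Reinforcement Learning the environment is usually described by a Markov Decision Process (MDP). The same environment has many descriptions, with different state spaces, and their parameters are often estimates. Even-Dar and Mansour [7] call two MDPs $\epsilon$-equivalent if both map onto a common MDP with an error of at most $\epsilon$ in every reward and next state distribution. When the error is measured in $L_1$, they show that an optimal policy of the common MDP is nearly optimal in both.

We study the time needed to recognize this relation. For $\epsilon=0$ it is polynomial [7], by way of the minimization algorithm of Givan *et al.* [8]. For $\epsilon>0$ we allow a slack: a test with ratio $\beta$ must accept $\epsilon$-equivalent pairs, and reject pairs that are not $\beta\epsilon$-equivalent. Let $n$ be the total number of states. Trying all partitions gives a constant ratio in time $2^{O(n\log n)}$. The connected components procedure behind the $(2\sqrt n,\sqrt n)$ bicriteria approximation of [7] gives ratio $O(n)$ in polynomial time for $L_1$.

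The closest related work concerns labelled Markov chains. Kiefer and Tang [9] show that deciding whether a chain has an approximate quotient of a given size is NP-Complete. Spork *et al.* [14] show the same for deciding whether two chains become bisimilar after an $\epsilon$-perturbation. Both results concern an exact threshold. A weaker relation, $\epsilon$-bisimilarity, can be computed by network flows [5], but it does not yield a common MDP. Trade-offs between time and ratio have also been studied for graph problems; see Bansal *et al.* [3].

In this paper we determine the trade-off for $L_1$. With $m=n/\beta$, we give a test whose running time is
$$2^{O(m\log m\log\log m)}$$
times a polynomial. The factor $\log\log m$ comes from Seymour's recursive region growing [13], and one might expect a better algorithm to avoid it. Our main result is that, under Gap-ETH, no algorithm does when $\beta\ge n^{\Omega(1)}$. The obstacle is feedback: separating some states changes the distances between others. We construct an MDP that answers every cut by stretching the remaining pieces.

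A finite horizon MDP has no such feedback within a stage. There we show that the exponent is $O(m\log m)$, and that under Gap-ETH this is optimal for $\beta\ge\log n$. These two bounds hold in every norm $L_q$, for the ratio $\beta n^{1-1/q}$. This adds a computational reason to the argument of [7] for preferring $L_1$ to the $L_\infty$ norm of [4].

Finally, we derive the best ratios that polynomial time allows under Gap-ETH. All our lower bounds use polynomially many actions. For unrestricted MDPs and $q>1$, our upper and lower exponents differ by a factor $\log\log m$.

## 2 Model

An MDP is a tuple $(S,A,P,R)$, where $R(s,a)$ is the reward for action $a$ in state $s$, and $P(s,t,a)$ is the probability of moving to $t$. For a set $C$ let $P(s,C,a)=\sum_{t\in C}P(s,t,a)$. MDPs are given as tables of rational numbers. We fix $q\in[1,\infty]$, rational or infinite. We write $\log t$ for $\max\{1,\log_2t\}$, and $\Lambda(t)=\log t\log\log t$.

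**Definition 1.** *A partition $Q$ of $S$ is $\epsilon$-homogeneous in $L_q$ if for every block $C$ and action $a$ there are a number $r$ and a distribution $\nu$ on $Q$ such that all $s\in C$ satisfy*
$$|R(s,a)-r|\le\epsilon,\qquad \big\|(P(s,C',a))_{C'\in Q}-\nu\big\|_q\le\epsilon .$$
*Two MDPs $M_1,M_2$ with the same actions are $\epsilon$-equivalent if their disjoint union has an $\epsilon$-homogeneous partition in which every block contains states of both.*

This restates the definition of [7], with the blocks as the states of the common MDP. Throughout, $n$ is the number of states in the union.

In the *finite horizon* problem the states are divided into stages $0,\dots,T$. Transitions from stage $t<T$ lead to stage $t+1$, and stage $T$ of each MDP is one absorbing state. Every block must lie within one stage.

**Definition 2.** *A test with ratio $\beta$ receives $M_1,M_2$ and $\epsilon$. It accepts if the MDPs are $\epsilon$-equivalent and rejects if they are not $\beta\epsilon$-equivalent.*

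Exponential running times are stated up to a factor polynomial in the input length.

Gap-ETH [6, 10] asserts that it takes exponential time to distinguish satisfiable 3CNF formulas of linear size from those in which every assignment violates some fixed fraction of the clauses. The linear reduction of [11] lets us assume that each variable occurs a bounded number of times. Call a formula with $N$ variables *$\delta$-far* if it stays unsatisfiable whenever we delete fewer than $\delta N$ variables and the clauses containing them. We obtain the following form.

**Fact 1.** *Under Gap-ETH there are constants $\delta,c_0>0$ such that no algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable from $\delta$-far 3CNF formulas with $N$ variables and $O(N)$ clauses.*

We take $\delta\le1/2$ to be a power of two. Hidden constants may depend on it.

## 3 From Formulas to Markov Decision Processes

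Both lower bounds use one reduction. As in [9], a Boolean choice is represented by states that can join either of two blocks.

We give every state a *type*, and give distinct types distinct rewards from $\{1/n,2/n,\dots,1\}$, regardless of the action. Any transition that we do not specify leads to a special idle state. In the finite horizon case it leads to an idle state of the next stage.

**Definition 3.** *A template is an MDP $K$ together with a set $E_x$ of ordered pairs of states for every variable $x$. These pairs are the links of $x$, and the two ends of a link have the same type. One link $(x^0,x^1)\in E_x$ is the selector of $x$, and no other link touches its ends.*

*The template has error $\epsilon$ if for every link $(s,t)\in E_x$ and action $a$ we are given a distribution on $E_x\cup\{(v,v):v\in S\}$ whose first marginal is $P(s,\cdot,a)$ and whose second marginal is within $\epsilon$ of $P(t,\cdot,a)$ in $L_q$.*

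Given a formula and a template we build two MDPs.

- $M_2$ consists of $K$ and a state $u_{j,\sigma}$ for every clause $j$ and every satisfying assignment $\sigma$ of its variables. There are three new actions. If $x$ is the $i$th variable of clause $j$, then the $i$th new action takes $u_{j,\sigma}$ to $x^{\sigma(x)}$.
- $M_1$ consists of a copy of $M_2$, a state for every link of every variable, and a state $u_j$ for every clause. A link state has the type of its ends. It moves according to the distributions of Definition 3, where $(v,v)$ stands for the copy of $v$. The $i$th new action takes $u_j$ to the link state of the selector of its $i$th variable.

The states $u_j$ and $u_{j,\sigma}$ form a new type for each $j$. We can increase the number of states at will by duplicating $u_1$.

For a partition of the union, we write $s\sim t$ when $s$ and $t$ share a block. States of $K$ are understood to be those in $M_2$. We call $x$ *collapsed* if $x^0\sim x^1$.

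**Lemma 1.** *Suppose the template has error $\epsilon$. If the formula is satisfiable, then $M_1$ and $M_2$ are $\epsilon$-equivalent. If it is $\delta$-far, then every partition that witnesses $\eta$-equivalence with $\eta<1/(2n)$ has the following properties.*

1. *States in one block have the same type. Under each action, their probabilities of entering any block differ by at most $2\eta<1/2$.*
2. *At least $\delta N$ variables are collapsed.*

*Proof.* Let $\tau$ be a satisfying assignment. Form a block for each state $v$ of $M_2$, containing $v$ and its copy, and take $r$ and $\nu$ from $v$. Put $u_j$ with $u_{j,\sigma}$, where $\sigma$ is the restriction of $\tau$. Put each link state of $x$ with its first end if $\tau(x)=0$, and with its second end otherwise. The distribution of a link state over the blocks is then the corresponding marginal, so its error is at most $\epsilon$. All other states have error zero.

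Now let the formula be $\delta$-far. Property 1 follows from the triangle inequality and $\|\cdot\|_\infty\le\|\cdot\|_q$. The block of $u_j$ contains a state of $M_2$, which by its type is some $u_{j,\sigma}$. By the new actions, for each variable $x$ of clause $j$ the link state of its selector shares a block with $x^{\sigma(x)}$. If $x$ is not collapsed, the value $\sigma(x)$ is therefore the same for all its clauses. These values satisfy every clause that has no collapsed variable, which proves Property 2. □

To *expose* a link $(s,t)\in E_x$ is to add an action that takes $x^0$ to $s$ and $x^1$ to $t$. This does not change the error of the template. By Property 1, the ends of an exposed link of a collapsed variable share a block.

## 4 Hardness of $\epsilon$-Equivalence

In this section $q=1$. We place the variables on the segments of a path, so that collapsing a variable merges the ends of its segment. We then fold the path into a chain of layers, each a bundle of parallel segments. One collapsed variable merges a whole layer. If a layer has no collapsed variable, the path is cut there, and the two sides are refolded into thinner layers. We show that a long chain always survives.

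### 4.1 Folding a Path

Let $B$ be a sufficiently large power of 3. An *interval* is a subinterval of $[0,B]$ with integer ends and positive length. We identify it with the set of its segments, where segment $i$ is $[i-1,i]$. It is *triadic* if it has the form $[j3^k,(j+1)3^k]$. Set
$$\theta=\Big\lfloor\frac{\log B}{2\log(2/\delta)}\Big\rfloor^{-1},\qquad p=1-\theta,\qquad H=\big\lceil\sqrt{\log B}\,\big\rceil .$$

Removing a subinterval $J$ from $I$ leaves two sides $I^-$ and $I^+$, possibly empty. We say that $J$ is *wide* in $I$ if
$$|J|\ge2^{-H}|I|\qquad\text{and}\qquad |I^-|^p+|I^+|^p\le|I|^p. \tag{1}$$
This property is preserved when $J$ grows within $I$. It is also preserved when $I$ shrinks around $J$, because $(u+w+v)^p-u^p-v^p$ is nonincreasing in $u$ and $v$. It can be decided in time polynomial in $B$, since it compares algebraic numbers of degree $O(\log^3B)$.

The *layers* of $I$ are obtained as follows. Start with the maximal triadic subintervals of $I$. As long as possible, replace a part of length greater than 1 by its three thirds, provided that all three are wide in $I$.

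Let $W$ be a set of segments. To *cut* $I$ is to remove a layer that is contained in $W$ and keep the nonempty sides. The interval $[0,B]$ is *active*, and so is every interval obtained by cutting an active interval.

**Lemma 2.** *(a) If $I'\subseteq I$, then every layer of $I'$ lies in a layer of $I$. (b) The layers of an active interval are wide in it. (c) An interval of length at least $\sqrt B$ has $\Omega(\Lambda(B))$ layers.*

*Proof.* (a) A layer $J$ of $I'$ is a triadic subinterval of $I$. If it lies in no layer of $I$, then it was split in the process for $I$. Its thirds are then wide in $I$, and hence in $I'$, so it would have been split for $I'$ too.

(b) It suffices to show that the initial parts are wide. This is clear for $[0,B]$. If $I'$ comes from cutting $I$, then $I'$ is a union of layers of $I$. By induction these are wide in $I$, and hence in $I'$. Every maximal triadic subinterval of $I'$ contains one of them.

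(c) Let $V=|I|$, measure positions from the left end of $I$, and put $h(z)=4+\ln(V/z)$. We claim that a layer $J$ whose right end $z$ has $h(z)\le H/2$ satisfies
$$|J|/z\le6\theta h(z)\le1/2. \tag{2}$$
The second inequality holds for large $B$, since $\theta H\to0$.

For the first, suppose that $|J|\le3\cdot2^{-H}V$, which includes the case $|J|=1$. Then $|J|/z\le3(\sqrt e/2)^H\le\theta$ for large $B$. Otherwise some third $[u,v]$ of $J$ violates the second condition of (1). By concavity,
$$u^p>V^p-(V-v)^p\ge pvV^{-\theta},\qquad\text{so}\qquad (u/v)^p>p\,(v/V)^\theta .$$
Using $\theta\le1/2$ and $z/3\le v\le z$, we get
$$\frac{|J|}{3z}\le\frac{v-u}{v}\le\ln\frac vu\le2\theta\Big(2+\ln\frac Vv\Big)\le2\theta h(z),$$
which proves (2).

By (2) there is another layer to the left of $J$, and $h(z-|J|)\le(1+12\theta)h(z)$. Starting from $h(V)=4$, we thus pass at least $\ln(H/8)/(12\theta)=\Omega(\Lambda(B))$ layers before $h$ exceeds $H/2$. □

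**Lemma 3.** *If $|W|\le(1-\delta/2)B$, then some active interval $I^*$ of length at least $\sqrt B$ has no layer contained in $W$. Every active interval either contains $I^*$ or has no segment in common with it.*

*Proof.* Start from $[0,B]$ and cut until no cut is possible. By Lemma 2(b) the sum of $|I|^p$ over the current intervals never increases. The final intervals cover all segments outside $W$. If $I^*$ is the longest of them, then
$$\delta B/2\le\sum_I|I|\le|I^*|^\theta\sum_I|I|^p\le|I^*|^\theta B^p .$$
Hence $|I^*|\ge(\delta/2)^{1/\theta}B\ge\sqrt B$.

The second claim follows by induction along any sequence of cuts. Suppose that $I\supseteq I^*$ is cut at a layer $J\subseteq W$. If $J$ shared a segment with $I^*$, then by Lemma 2(a) it would contain a layer of $I^*$, which is impossible. So one side contains $I^*$ and the other avoids it. If $I$ avoids $I^*$, so do both sides. □

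Next we show that activity has a short description. A monotone formula is built from AND and OR gates with two inputs.

**Lemma 4.** *For every interval $I$ we can construct, in time polynomial in $B$, a monotone formula $\psi_I$ of depth $O(\log B)$ in the inputs "$i\in W$" that is true exactly when $I$ is active.*

*Proof.* Call an interval $J$ *aligned* if its ends are multiples of the least $g\in\{1,3,9,\dots\}$ with $g\ge2^{-H}|J|$. Each end of an active interval is $0$, $B$, or an end of a wide layer of a larger interval. By the first condition of (1), active intervals are aligned.

For each $g$, at most $(2^H+1)^2$ aligned intervals contain $I$. So $2^{O(H)}$ of them contain $I$ in total. Now $I$ is active exactly when it can be reached from $[0,B]$ by cuts through these intervals. Each possible step is enabled by an AND of at most $B$ inputs. Repeated squaring [12] expresses reachability on $2^{O(H)}$ vertices by a monotone formula of depth $O(H^2)=O(\log B)$. □

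We simplify each formula, so that it either is a constant or contains no constants.

The folding of $I$ is described by a function $f_I$ on $\{0,\dots,B\}$. On the $j$th layer from the left, it equals $j-1$ at even distance from the left end of the layer, and $j$ at odd distance. Layers have odd length, so this is consistent at their common ends. On each side of $I$ we keep $f_I$ equal to its value at the nearest end of $I$. Thus $|f_I(i)-f_I(i-1)|\le1$, and $f_I(i)=f_I(i+2)$ whenever $[i,i+2]$ lies in one layer or has no segment in $I$.

### 4.2 Evaluating Formulas

We now let the MDP evaluate a formula. The input of a variable is true when the variable is *not* collapsed.

**Lemma 5.** *Let $\psi$ be the constant true, or a monotone formula of depth $d$ without constants. By adding $2^{O(d+1)}$ states and links of error zero to a template, we obtain a graph $\Gamma_\psi$ of states and links with distinct terminals $s_\psi,t_\psi$. In every partition with Property 1:*

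- *if $\psi$ is false, then links of collapsed variables connect the terminals in $\Gamma_\psi$, ignoring direction;*
- *if $\psi$ is true, then $s_\psi\not\sim t_\psi$.*

*Proof.* For a variable take its selector. For the constant true take two states of different types and no links.

For a gate with inputs $\varphi$ and $\chi$ we first build a *frame*. Its states are the pairs $(u,v)\in\Gamma_\varphi\times\Gamma_\chi$ in which at least one entry is a terminal. Action 1 takes $(u,v)$ to $u$, and action 2 takes it to $v$. Moving one entry along a link of $x$, while the other stays at a terminal, is a link of $x$ with the same direction. Each action sends such a link to a link of $x$ or to a single state, so its error is zero. We call the four pairs of terminals *corners*, and write them $ss,st,ts,tt$.

For $\varphi\vee\chi$ we use the frame with terminals $ss$ and $tt$. If both inputs are false, the terminals are connected through $ts$. If one is true, action 1 or 2 separates them.

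For $\varphi\wedge\chi$ we add the unordered pairs $\{y,c\}$ of a frame state $y$ and a corner $c$, allowing $y=c$. Action 1 takes $\{y,c\}$ to each entry with probability $1/2$. A frame link $(y,y')$ of $x$ gives a link $(\{y,c\},\{y',c\})$ of $x$ for each corner $c$. The equal mixture of $(y,y')$ and $(c,c)$ shows that its error is zero. The terminals are $\{ss,tt\}$ and $\{ts,st\}$.

If $\varphi$ is false, we move $ss$ to $ts$ and then $tt$ to $st$. If $\chi$ is false, we move $ss$ to $st$ and then $tt$ to $ts$. If both are true, actions 1 and 2 force the corners into four different blocks. The block of $ss$ then receives probability $1/2$ from one terminal and $0$ from the other, so the terminals are separated.

Each level of the formula multiplies the size by at most a constant. □

### 4.3 The Reduction

**Lemma 6.** *Fix $\alpha>0$. Given a formula with $N$ variables, $N$ large, and $n\ge N^{1+\alpha}$, we can construct in time polynomial in $n$ a number $\epsilon>0$ and two MDPs with $n$ states in total. If the formula is satisfiable, they are $\epsilon$-equivalent in $L_1$. If it is $\delta$-far, they are $\eta$-equivalent only for $\eta=\Omega(\epsilon\,n\Lambda(N)/N)$.*

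*Proof.* We use parameters $\ell$ and $B\le N$, chosen below, and let $\lambda=1/(nB)$. We add fewer than $B$ unused variables and divide the variables into batches of size $B$. For each batch we number its variables $1,\dots,B$ and build the following.

*Coordinates.* A coordinate is a pair $(\psi,f)$. We take all pairs $(\psi_I,f_I)$ in which $\psi_I$ is not the constant false. We also take one auxiliary pair, consisting of the AND of all $B$ inputs and the function $f(i)=i$. Each coordinate gets an action and a graph $\Gamma_\psi$ from Lemma 5. We extend $f$ linearly on each segment.

*Points.* There is a state for each multiple $z$ of $1/\ell$ in $[0,B]$. The action of $(\psi,f)$ takes $z$ to $t_\psi$ with probability $\lambda f(z)$, and to $s_\psi$ otherwise. Consecutive points of segment $i$ form links of variable $i$. Their distributions differ by at most $\epsilon:=2\lambda/\ell$ in $L_1$. So they satisfy Definition 3 using only pairs $(v,v)$.

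*Shortcuts.* For each $0\le i\le B-2$, list the coordinates with $f(i)\ne f(i+2)$. The list contains the auxiliary coordinate, so it is not empty. Join point $i$ to point $i+2$ by fresh copies of the graphs $\Gamma_\psi$ in the list, glued in series at their terminals. A copy is entered at $s_\psi$ if $f(i)<f(i+2)$, and at $t_\psi$ otherwise. The copies keep their links. Their states have the type of the points, and new transitions as follows.

Consider the copy of $v$ in the $k$th graph, with coordinate $(\psi,f)$. Under the action of this coordinate it moves

- to the original $t_\psi$ with probability $\lambda\min\{f(i),f(i+2)\}$,
- to the original $v$ with probability $\lambda|f(i)-f(i+2)|$,
- to the original $s_\psi$ otherwise.

Under the actions of the first $k-1$ coordinates in the list it moves like point $i+2$. Under all other actions it moves like point $i$. These rules agree at glued states, including the points $i$ and $i+2$. The ends of a copied link differ only in sending equal masses to the two ends of the original link. Hence copied links have error zero.

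Finally we expose all links. The template has error $\epsilon$, so Lemma 1 settles the satisfiable case.

A batch has $O(B\ell+B^D)$ states and links, for a constant $D$. Take $\ell=\lfloor n/(D'N)\rfloor$ for a large constant $D'$, and let $B$ be the largest power of 3 with $B\le N$ and $B^D\le\ell$. The two MDPs then have at most $n$ states, and we pad them to exactly $n$. Since $B=N^{\Omega(1)}$, we have $\Lambda(B)=\Omega(\Lambda(N))$.

Now let the formula be $\delta$-far, and consider an $\eta$-equivalence with $\eta<1/(2n)$. By Lemma 1, some batch has at least $\delta B/2$ collapsed variables. Let $W$ be the set of its other variables. Take $I^*$ from Lemma 3, and let $L$ be its number of layers.

Suppose $[i,i+2]$ lies in a layer of $I^*$. By Lemmas 2(a) and 3, every active $I$ has $f_I(i)=f_I(i+2)$. The auxiliary formula is false. So every formula along the shortcut is false, and Lemma 5 connects $i$ to $i+2$ by exposed links of collapsed variables. Hence $i\sim i+2$.

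Each layer of $I^*$ also contains the segment of a collapsed variable, whose ends share a block and have opposite parity. Therefore all integer points of $I^*$ lie in one block.

The formula $\psi=\psi_{I^*}$ is true, so $s_\psi\not\sim t_\psi$. Under its action, the two ends of $I^*$ enter the block of $t_\psi$ with probabilities $0$ and $\lambda L$. By Property 1 and Lemma 2(c),
$$\eta\ge\lambda L/2=\epsilon\ell L/4=\Omega(\epsilon\,n\Lambda(N)/N).$$
The same conclusion holds if $\eta\ge1/(2n)$, since $1/(2n)=\epsilon\ell B/4$. □

We call a function $\beta(n)\le n$ *regular* if it is nondecreasing and computable in time polynomial in $n$. Combining Fact 1 and Lemma 6 gives our main lower bound.

**Theorem 1.** *Assume Gap-ETH. Let $\beta(n)\ge n^\alpha$ be regular, for a constant $\alpha>0$. Let $m=n/\beta(n)$, and suppose $m\Lambda(m)/\log n\to\infty$. Then for some $c>0$, no $L_1$ test with ratio $\beta(n)$ runs in time $2^{c\,m\log m\log\log m}$.*

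*Proof.* Write $\mu(n)=m\Lambda(m)$, and let $D$ be a large constant. Given a formula with $N$ variables, take the least $n$ with $\mu(n)\ge DN$. Since $m(n)\le2m(n-1)$, we have $\mu(n)\le8DN$. In particular $\log n=o(N)$.

For large $N$ we have $N\le\mu(n)\le n^{1-\alpha/2}$, so Lemma 6 applies with $\alpha/2$. Also $m\le N^2$, so $\Lambda(N)\ge\Lambda(m)/4$ and
$$\frac{n\Lambda(N)}N\ge\frac{Dn\Lambda(m)}{4\mu(n)}=\frac{D\beta(n)}4 .$$
For $D$ large enough, the test therefore distinguishes satisfiable from $\delta$-far formulas. The total time is $2^{8cDN+o(N)}$, which contradicts Fact 1 when $c<c_0/(8D)$. □

## 5 $L_1$ versus $L_q$

In this section we give a finite horizon construction for every norm. Its logarithmic factor comes from the standard fact that the hypercube is hard to cut into pieces of small diameter. A further factor $n^{1-1/q}$ comes from spreading the error over many states, which collapsed variables then force into one block.

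**Lemma 7.** *There is a constant $D'$ with the following property. Given a formula with $N$ variables, $N$ large, and $n\ge2D'N$, we can construct in time polynomial in $n$ a number $\epsilon>0$ and two MDPs with five stages and $n$ states in total. If the formula is satisfiable, they are $\epsilon$-equivalent in $L_q$. If it is $\delta$-far, they are $\eta$-equivalent only for $\eta=\Omega(\epsilon\,n^{2-1/q}\log N/N)$.*

*Proof.* Let $d$ be least with $d2^{d-1}\ge N$. Then $d=\Theta(\log N)$ and $d2^{d-1}\le4N$. Assign distinct edges of the cube $\{0,1\}^d$ to the variables. Put $\ell=\lfloor n/(D'N)\rfloor\ge2$ and $\lambda=1/(nd)$.

Stage 0 holds the clause states, stage 1 the ends of the selectors, and stage 4 the absorbing state. Stage 2 has $\ell+1$ equally spaced points on each assigned edge, with the cube vertices shared between edges. Consecutive points on the edge of $x$ form exposed links of $x$.

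For each sign $+$ and $-$, stage 3 has one *hub*, and one *leaf* for each of the $Z=N(\ell-1)$ points that are not vertices. The two signs have different types. For each sign there is an action that takes every vertex to the hub and every other point to its own leaf. The images of the stage 2 links of $x$ under these two actions are also links of $x$.

Finally, there is an action for each $w\in\{0,1\}^d$. It takes a point $z$ to a uniform $+$ leaf with probability $\lambda\|z-w\|_1$, and to a uniform $-$ leaf otherwise.

Only these last actions cause an error. Along a link, the probability of each of the $2Z$ leaves changes by $\lambda/(\ell Z)$. So the template has error at most $2\lambda/(\ell Z^{1-1/q})$. We let $\epsilon$ be a rational between this value and twice this value. There are $O(N\ell)$ states, which is at most $n$ for large $D'$, and we pad to $n$. Lemma 1 settles the satisfiable case, and its partition respects the stages.

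Let the formula be $\delta$-far and let $\eta<1/(2n)$. At least $\delta N\ge(\delta d/8)2^d$ edges belong to collapsed variables, and all the points of such an edge share a block. In the graph of these edges, repeatedly delete vertices of degree below $\delta d/8$. This removes fewer than $(\delta d/8)2^d$ edges, so a nonempty subgraph remains.

Take a vertex $u$ of this subgraph. A vertex at Hamming distance $k$ from $u$ has only $k$ neighbors closer to $u$. So we can walk away from $u$ inside the subgraph until we reach a vertex $v\sim u$ with $\|v-u\|_1\ge\delta d/8$.

By the $+$ action, the block of the $+$ hub contains the $+$ leaves of all collapsed variables. These are at least a $\delta$ fraction of the $+$ leaves, and the block contains no $-$ leaf. Under the action of $u$, it is entered with probability $0$ from $u$ and at least $\delta^2\lambda d/8$ from $v$. Hence
$$\eta\ge\delta^2\lambda d/16=\Omega(\epsilon\,d\ell Z^{1-1/q}).$$
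This also holds if $\eta\ge1/(2n)=\lambda d/2$. Since $\ell=\Theta(n/N)$ and $Z=\Theta(n)$, the lemma follows. □

**Theorem 2.** *Assume Gap-ETH. Let $\beta(n)\ge\log n$ be regular, let $m=n/\beta(n)$, and suppose $m\log m/\log n\to\infty$. Then for some $c>0$, no $L_q$ test with ratio $\beta(n)n^{1-1/q}$ runs in time $2^{c\,m\log m}$. This holds for both the general and the finite horizon problem.*

*Proof.* Repeat the proof of Theorem 1 with $\log$ in place of $\Lambda$. Lemma 7 applies because $DN\le m\log m\le n$. Its proof for $\delta$-far formulas did not assume that blocks respect the stages. □

## 6 Approximation Scheme

We now match the two lower bounds, working in $L_1$ until Theorem 3. For a partition $Q$ let
$$d_Q(s,t)=\max_a\max\Big\{|R(s,a)-R(t,a)|,\ \sum_{C\in Q}|P(s,C,a)-P(t,C,a)|\Big\}.$$
The graph $G_Q$ joins two states of the same block when $d_Q(s,t)\le2\epsilon$. The next lemma is essentially Lemmas 5 and 7 of [7].

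**Lemma 8.** *If an $\epsilon$-homogeneous partition $\Pi$ refines $Q$, then every block of $\Pi$ is a clique of $G_Q$. If every block of $Q$ has diameter at most $k$ in $G_Q$, then $Q$ is $2k\epsilon$-homogeneous.*

*Proof.* States in one block of $\Pi$ have $d_\Pi\le2\epsilon$, and merging blocks cannot increase an $L_1$ distance. For the second claim, take $r$ and $\nu$ from any one state of the block, and add up distances along paths. □

To split a block of large diameter we grow a ball until its boundary is thin [2], using the stopping rule of Seymour [13]. We then guess which boundary states belong inside. Each guess has a weight, and we abandon a branch when the product of its weights is too small.

Let $2\le\beta\le n$ and $m=n/\beta$. For $\beta\ge8$, put $\rho=\lfloor\beta/8\rfloor$ and $\kappa=\lceil\ln\log(n/\rho)\rceil$.

If $\beta<8$, then $n=O(m)$. If $\rho<\kappa$ in the general problem, then $n=O(m\log\log m)$. In these two cases we try all partitions $Q$, and output those whose blocks are cliques of $G_Q$. This takes time $2^{O(n\log n)}$, which is within the bounds below. Otherwise we use Algorithm 1.

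For a state $s$ of a block $C$, let $U_r$ be the ball of radius $r$ around $s$ in $G_Q$, and let $b_r=|U_r|$. We call $r\in\{\rho,\dots,2\rho-1\}$ *thin* if
$$\Big(\frac{b_{r+1}}{b_r}\Big)^{\rho}\le\Big(\frac{|C|}{b_{r+1}}\Big)^{2\kappa}, \tag{3}$$
and we set $w_0=(\rho/n)^{2\kappa n/\rho}$. In the finite horizon problem we replace the right side of (3) by $n/\rho$, and set $w_0=(\rho/n)^{n/\rho}$. The first call has weight 1 and the partition with one block, or with one block per stage.

```
Input  : A partition Q and a weight w
Output : A list of βε-homogeneous partitions
while some block is disconnected in G_Q do
    Replace it by its components and recompute G_Q;
end
if every block has diameter at most 4ρ then
    Output Q and return;
end
Choose a block C of diameter above 4ρ (if staged, in the latest possible stage);
Choose s in C with b_ρ > ρ and b_{2ρ} ≤ |C|/2, and a thin r;
foreach Y with U_r ⊆ Y ⊆ U_{r+1}, in order of increasing size, do
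    w' = w · (b_r / b_{r+1})^{|Y|};
    if w' < w_0 then return;
    Search(Q with C replaced by Y and C \ Y, w');
end
```

**Algorithm 1:** The procedure Search$(Q,w)$

**Lemma 9.** *The state $s$ and the thin radius $r$ always exist. Algorithm 1 makes at most $n/w_0$ calls.*

*Proof.* Take two states of $C$ at distance greater than $4\rho$. Their balls of radius $2\rho$ are disjoint, so one of the two states can serve as $s$.

Put $y_r=\ln(|C|/b_r)$. Then $y_\rho/y_{2\rho}\le\log(n/\rho)\le e^\kappa$. Since $\kappa\le\rho$, some $r$ has
$$y_r\le e^{\kappa/\rho}y_{r+1}\le(1+2\kappa/\rho)\,y_{r+1},$$
which is (3). In the finite horizon problem we only need $b_{2\rho}/b_\rho\le n/\rho$.

With $t=b_{r+1}/b_r$, the weight factors at one call sum to
$$\sum_Yt^{-|Y|}=t^{-b_r}(1+1/t)^{b_r(t-1)}\le\exp\big(b_r(1-1/t-\ln t)\big)\le1 .$$
So the calls at any one depth have total weight at most 1, and there are at most $1/w_0$ of them. Each level adds a block, so there are at most $n$ levels. □

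**Lemma 10.** *Every output is $\beta\epsilon$-homogeneous. Every $\epsilon$-homogeneous partition $\Pi$ refines some output.*

*Proof.* The first claim is Lemma 8 with $k=4\rho$.

For the second we follow a branch on which $\Pi$ always refines $Q$. The blocks of $\Pi$ are cliques, so passing to components preserves this. At a branching step, let $Y$ be the union of the blocks of $\Pi$ that meet $U_r$. Then $U_r\subseteq Y\subseteq U_{r+1}$. It remains to show that the weight of this branch stays at least $w_0$.

By (3), a step multiplies the weight by at least $(|Y|/|C|)^{2\kappa/\rho}$ for each state of $Y$. Fix a state, and consider the steps at which it lies in $Y$. At each of them, $C$ is contained in the set $Y$ of the preceding one, and $|Y|>\rho$. So the product of the ratios $|Y|/|C|$ is at least $\rho/n$. Multiplying over all $n$ states gives $w_0$.

In the finite horizon problem, the factor for each state of $Y$ is at least $(\rho/n)^{1/\rho}$. When we branch in a stage, all blocks of later stages already have diameter at most $4\rho$. Their edges do not depend on earlier stages, so these blocks never change again. Hence $d_Q$ on the current stage is final. The set $Y$ has radius at most $2\rho$ around $s$, so it is never split again. Each state thus lies in $Y$ at most once, which again gives $w_0$. □

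Lemmas 9 and 10 yield the upper bound.

**Theorem 3.** *Let $2\le\beta\le n$ and $m=n/\beta$. There is a deterministic $L_q$ test with ratio $\beta n^{1-1/q}$ that runs in time $2^{O(m\log m\log\log m)}$. For the finite horizon problem the time is $2^{O(m\log m)}$.*

*Proof.* For $q=1$, run the algorithm on the union of the MDPs. Accept if, in some output, every block contains states of both. This is correct by Lemma 10, and Lemma 9 bounds the time.

For other $q$, run the $L_1$ test with $n^{1-1/q}\epsilon$ in place of $\epsilon$. It is correct because $\|v\|_q\le\|v\|_1\le n^{1-1/q}\|v\|_q$ in dimension at most $n$. □

We can also run the algorithm on a single MDP and keep the smallest output. In the terms of [7], this is a $(1,\beta)$-approximation to the minimal $\epsilon$-equivalent MDP in $L_1$.

## 7 Equivalence in Polynomial Time

We end with the ratio that is left when the test must be polynomial, as it is for $\epsilon=0$.

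**Theorem 4.** *In $L_1$ there is a polynomial time test whose ratio is of order*
$$\frac{n\,\log\log n\cdot\log\log\log\log n}{\log n}.$$
*For the finite horizon problem in $L_q$ there is one whose ratio is of order*
$$\frac{n^{2-1/q}\log\log n}{\log n}.$$
*Under Gap-ETH, neither problem has a polynomial time test with a ratio of smaller order.*

*Proof.* Let $g=\Lambda$ in the first case and $g=\log$ in the second. Apply Theorem 3 with $m=\Theta(\log n/g(\log n))$. Then $m\,g(m)=O(\log n)$, so the time is polynomial.

Conversely, fix a polynomial time test. For some constant $k$, constructing and testing an instance of Lemma 6 or Lemma 7 takes time $O(n^k)$. Take $n=2^{\lfloor c_0N/k\rfloor}$, so that this time is $O(2^{c_0N})$ and $N=\Theta(\log n)$. The gap in the instance is
$$\Omega\big(n^{2-1/q}g(N)/N\big)=\Omega\big(n^{2-1/q}g(\log n)/\log n\big).$$
A test with a ratio of smaller order would contradict Fact 1. □

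By the PCP theorem [1] and [11], distinguishing satisfiable from $\delta$-far formulas is NP-Hard for some $\delta>0$. Taking $n$ to be a large power of $N$ in Lemma 7 gives a statement that does not need Gap-ETH.

**Corollary 1.** *For every fixed $0<\alpha<1$, testing $\epsilon$-equivalence in $L_q$ with ratio $n^{2-1/q-\alpha}$ is NP-Hard. In particular, ratio $n^{2-\alpha}$ is NP-Hard in $L_\infty$, while ratio $o(n)$ is achievable in polynomial time in $L_1$.*
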